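# An approximation scheme for the reliable $h$-paths problem with arc sharing

Claude

*Autonomous unpublished manuscript*

**Abstract** The arcs of a directed network fail independently, and $h$ origin-destination paths must be chosen at minimum cost so that at least one survives with probability at least $\tau$. We study the version in which paths may share arcs and each path pays for the arcs it uses. Even feasibility is NP-hard for $h=2$. For every fixed $h$ and $\varepsilon>0$, we give a polynomial-time algorithm, valid on networks with cycles, that returns $h$ paths of no more than optimal cost and of reliability at least $(1-\varepsilon)\tau$. It also gives a polynomial-time approximation scheme for maximizing reliability under a strict budget. No fully polynomial scheme exists unless P = NP. The algorithm rests on a general theorem for a fixed number of interacting paths and a fixed number of criteria. If each criterion is a sum of arc charges whose increments on any one arc differ by at most a fixed factor, then the Pareto frontier can be computed in pseudopolynomial time on every directed graph.

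**Keywords** Reliability · Network optimization · Approximation schemes · Multicriteria optimization · Dynamic programming

## 1 Problem setup

A sender who doubts a single route can transmit copies of a message along several. Keeping the routes disjoint makes their failures independent, but it can be a poor use of the network. If one link is cheap and almost never fails, every copy should perhaps use it, and the routes should separate only where the risk lies. The designer must then decide where the routes should overlap as well as where they should go.

Let $G(N,A)$ be a directed graph with $n$ nodes, $m$ arcs, an origin $s$, and a destination $t\ne s$ reachable from $s$. Cycles and parallel arcs are allowed. Arc $a$ has an integer cost $c_a\ge 0$ and is operational with rational probability $p_a\in(0,1]$, independently of the other arcs. For a family $\mathcal P$ of $s$-$t$ paths, repetitions allowed, let $n_a$ be the number of members that use $a$, and put

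$$C(\mathcal P)=\sum_a c_an_a,\qquad S(\mathcal P)=\sum_a\max\{n_a-1,0\},\qquad \|\mathcal P\|=\sum_a n_a .$$

These are the cost, the amount of sharing, and the size of the family. Its *reliability* $R(\mathcal P)$ is the probability that all arcs of at least one member are operational. The reliable $h$-paths problem with sharing, R$h$P-S, asks for $h$ paths of minimum cost with $R(\mathcal P)\ge\tau$. Adding the constraint $S(\mathcal P)=0$ gives the disjoint problem R$h$P-D.

For example, take an arc $(s,v)$ of cost 1 and reliability 0.99, two parallel arcs $(v,t)$ of cost 1 and reliability 0.8 each, and an arc $(s,t)$ of cost 10 and reliability 0.6. Two disjoint paths cost 12 and have reliability 0.9168. The two paths through $v$ cost 4 and have reliability 0.9504.

For $h=1$, taking logarithms turns the problem into a constrained shortest path problem. Hassin [10] gives a fully polynomial approximation scheme for it. Warburton [14] and Papadimitriou and Yannakakis [12] treat a single path under any fixed number of additive criteria. Yallouz and Orda [15] give a fully polynomial scheme for two paths with sharing, in a model where at most one link fails at a time, so that only the common links affect survival.

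Under independent failures, Andreas and Smith [3] study two paths with and without sharing, prove both versions NP-hard, and solve them by integer programming. Andreas, Smith and Küçükyavuz [4] develop branch-and-price-and-cut algorithms for R$h$P-D. They propose the $h$-path problem with limited or unlimited sharing as a subject for further work. We know of no approximation scheme for it on general directed graphs, even for $h=2$.

The obstacle is the interaction of paths on a graph with cycles. Fortune, Hopcroft and Wyllie [9] show that a fixed number of disjoint paths can be found on an acyclic graph by advancing them along a topological order, whereas the problem for two paths on a general directed graph is NP-complete. Feldman and Ruhl [8] connect a fixed number of terminal pairs at minimum cost when each arc is paid for once, a setting in which overlap never hurts.

Recently, Amiri [2], Cao, Qi and Wang [6], and Lochet, Ramanujan and Saurabh [11] showed that a fixed number of disjoint *shortest* paths can be found in polynomial time on directed graphs with positive lengths. The algorithms of [2, 11] are the closest to ours. They divide the graph into boxes defined by distances from the terminals, and they rely on all paths being shortest for one known length function. Chen et al. [7] bound the treewidth of undirected graphs covered by a few approximately shortest paths. Our paths answer to several criteria at once. Such paths need not be even approximately shortest, between their own nodes, for any weighted sum of the criteria (see Remark 1).

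Our main result is the following.

**Theorem 1** *Fix an integer $h\ge2$ and a rational $\varepsilon\in(0,1)$. On arbitrary directed graphs, each of the following tasks can be performed in deterministic polynomial time.*

*(a) Given a feasible instance of RhP-S, find $h$ paths whose cost is at most the optimum and whose reliability is at least $(1-\varepsilon)\tau$.*

*(b) Given a budget $B$ that suffices for some $h$ paths, find $h$ paths of cost at most $B$ whose reliability is at least $1-\varepsilon$ times the maximum attainable within that budget.*

*(c) Given $B$ and $\tau$ such that some family $\mathcal P^\circ$ of at most $h$ paths has $C(\mathcal P^\circ)\le B$ and $R(\mathcal P^\circ)\ge\tau$, find a family $\mathcal P$ of at most $h$ paths with*

$$C(\mathcal P)\le B,\qquad R(\mathcal P)\ge(1-\varepsilon)\tau,\qquad S(\mathcal P)\le S(\mathcal P^\circ)+\varepsilon\|\mathcal P^\circ\| .$$

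*The degree of the polynomial is $O(2^h+h^6\varepsilon^{-2}\log^2(h/\varepsilon))$.*

The paper makes three contributions. The first is Theorem 1, which loses nothing in cost and has a relative error in reliability, however small $\tau$ is. The second is the exact multicriteria algorithm behind it. This algorithm extends the classical pseudopolynomial and fully polynomial algorithms for one constrained path to a fixed number of paths, provided that the marginal charges on each arc lie within a fixed factor of one another. The third is a proof that, unless P = NP, neither error term in Theorem 1 can be removed and the running time cannot be polynomial in $1/\varepsilon$.

Some ingredients come from earlier work. Dynamic programming over regions that a solution crosses only a few times is familiar from Arora [5]. Choosing a cut by averaging over distance thresholds, and retaining only a bounded number of cuts, appear in [2, 11]. Our exchange argument with a canonical optimum is in the spirit of the container method of Abrishami et al. [1]. What we add is a way to use overlapping regions that are defined by different length functions, with each node determining the criterion in which progress is made.

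Section 2 formulates the multicriteria model, and Sect. 3 solves it. Section 4 derives the approximation schemes. Section 5 gives the hardness results, and Sect. 6 lists some open questions.

## 2 Multicriteria model formulation

In this section and the next, $h\ge1$, and path $i\in[h]=\{1,\dots,h\}$ has its own terminals $s_i\ne t_i$. A *selection* is a set $X\subseteq A\times[h]$. We write $X_i=\{a:(a,i)\in X\}$ and $X(a)=\{i:(a,i)\in X\}$. A selection is a *routing* if each $X_i$ is a simple $s_i$-$t_i$ path.

A function $F$ on selections is *separable* if $F(X)=\sum_aF_a(X(a))$, where each $F_a$ is a table of nonnegative integers with $F_a(\emptyset)=0$. Let $w$ be a vector of nonnegative arc weights, and let $\kappa\ge1$ be an integer. A real function $F$, separable or not, is *$\kappa$-regular for $w$* if

$$w_a\le F(X\cup\{(a,i)\})-F(X)\le\kappa w_a\qquad\text{for all }X\text{ and all }(a,i)\notin X. \tag{1}$$

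Additive path costs are 1-regular. The total congestion delay $\sum_a|X(a)|\,\varphi_a(|X(a)|)$, where each $\varphi_a$ is a polynomial of degree at most $d$ with nonnegative coefficients, is $h^{d+1}$-regular for $w_a=\varphi_a(1)$.

The input to the model consists of

- the graph, the terminals, and $\kappa$;
- vectors $w^1,\dots,w^r$ of positive integer arc weights;
- a separable function $f$;
- a vector $z=(z_1,\dots,z_g)$ of separable functions with values in $\{0,\dots,Z\}$.

Numbers are written in binary, and $\Lambda$ denotes the input length. No relation among the $r$ weight vectors is assumed.

**Theorem 2** *Let $F^1=f$, and let $F^2,\dots,F^r$ be real functions that depend on $X$ only through $z(X)$. Suppose that each $F^j$ is $\kappa$-regular for $w^j$. In time*

$$\Lambda^{O(h^3r^5(h+r)\kappa^2)}\,(Z+1)^{O(g)}$$

*one can compute a list of routings such that, for every routing $X^\circ$, some member $X$ of the list satisfies $F^j(X)\le F^j(X^\circ)$ for all $j\in[r]$.*

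The algorithm never evaluates $F^2,\dots,F^r$. This lets us use the logarithm of a probability in one of the criteria.

*Remark 1* Weighted sums do not describe the Pareto frontier, even locally. Take $h=1$, an integer $D\ge3$, and two stages in series. The first has parallel arcs with weight pairs $(D,D^2)$ and $(2D,D)$. The second has parallel arcs with pairs $(D,1)$ and $(1,2)$. The path that uses the first arc of each stage is Pareto-optimal. Yet under every nonzero nonnegative combination of the two weights, one of its arcs is at least $D/3$ times as long as the arc parallel to it.

## 3 Overlapping-region dynamic program

We now prove Theorem 2. Section 3.1 describes the algorithm, and Sect. 3.2 establishes two properties of a suitably chosen Pareto-optimal routing. Sections 3.3 and 3.4 show that the algorithm reconstructs this routing.

### 3.1 Regions and table entries

Let $\overline W_j$ be the least power of two that is at least $\sum_aw^j_a$. A *scale* is a vector $W$ with $W_j\in\{\tfrac12,1,2,4,\dots,\overline W_j\}$ for every $j\in[r]$. It defines arc lengths

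$$\ell_W(a)=\sum_{j=1}^r w^j_a/W_j$$

and directed distances $d_W$, which may be infinite. Every path $Q$ satisfies

$$w^j(Q)\le W_j\,\ell_W(Q)\qquad\forall j\in[r]. \tag{2}$$

A *lens* is either $N$ or a set of the form

$$L_W(u,v,\rho)=\{x\in N: d_W(u,x)\le\rho,\ d_W(x,v)\le\rho\},\qquad u,v\in N,\ \rho\ge0 .$$

Each singleton $\{x\}=L_W(x,x,0)$ is a lens. For fixed $W,u,v$ these sets are nested, so there are $\Lambda^{O(r)}$ lenses, and they can be listed by shortest path computations. Define

$$\delta=\frac1{24r\kappa},\qquad \mu=73hr^2\kappa,\qquad M=7hr\mu,\qquad \beta=2\mu(r+2h),\qquad \gamma=M\beta. \tag{3}$$

Thus $\gamma=O(h^3r^5(h+r)\kappa^2)$. A *cell* is an intersection of at most $r+2h$ lenses, possibly of different scales. A *region* is a union of at most $M$ cells. The family $\mathcal U$ of all regions has size $\Lambda^{O(\gamma)}$.

For a selection $Y$, let $Y\langle U\rangle$ consist of the pairs $(a,i)\in Y$ for which the tail of $a$ lies in $U$. Let $b(Y)$ be the vector whose $(x,i)$ entry is the outdegree minus the indegree of node $x$ in $Y_i$. All routings have the same vector $b_0$, and we call any selection with $b(Y)=b_0$ a *flow*. Every flow contains a routing. By (1), deleting a pair from a selection strictly decreases all criteria.

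To break ties, number the elements of $A\times[h]$, and let $e(Y)$ be the sum of $2^k$ over the numbers $k$ of the elements of $Y$. The function $e$ is additive and injective.

The table holds at most one selection for each key $(U,b,z)$ with $U\in\mathcal U$ and $\|b\|_1\le2\gamma$. We *offer* a selection $Y=Y\langle U\rangle$ to $U$ as follows. If $\|b(Y)\|_1>2\gamma$, it is ignored. Otherwise it is stored under $(U,b(Y),z(Y))$, provided that this entry is empty or holds a selection with a lexicographically larger pair $(f,e)$.

1. For each node $x$, offer to $\{x\}$ every selection of at most $h$ pairs whose arcs all leave $x$.
2. Perform $|\mathcal U|$ rounds. In each round, for every $U\in\mathcal U$ and all selections $Y',Y''$ stored at the start of the round (possibly equal), offer $(Y'\cup Y'')\langle U\rangle$ to $U$.
3. For each selection stored under a key $(N,b_0,z)$, output a routing contained in it.

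There are at most $(2nh+1)^{2\gamma}$ admissible vectors $b$. The running time is therefore as stated in Theorem 2.

### 3.2 Exchange and rerouting

Fix a routing $X^\circ$. Among the flows $X$ with $F^j(X)\le F^j(X^\circ)$ for all $j$, let $X^*$ lexicographically minimize

$$\Big(\sum_{j=1}^rF^j(X),\ e(X)\Big). \tag{4}$$

Then $X^*$ is a routing. Denote its paths by $P_1,\dots,P_h$ and the set of their nodes by $V^*$. We will show that $X^*$ is output. Where convenient, we identify a path with its node set.

A *run* of a set $U$ on a path is a maximal sequence of consecutive nodes of the path that belong to $U$. Every run of a union or intersection of sets starts where a run of one of those sets starts. The number of runs is therefore subadditive under both operations. Let $\nu(U)$ be the total number of runs of $U$ on $P_1,\dots,P_h$. The arcs of $P_i$ whose tails lie in one run form a subpath, so

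$$\|b(X^*\langle U\rangle)\|_1\le2\nu(U). \tag{5}$$

The *derivable* regions form the smallest class that contains all singletons and obeys the following rule:

> If $U'$ and $U''$ are derivable, $U\in\mathcal U$, $\nu(U)\le\gamma$, and $U\cap V^*\subseteq U'\cup U''$, then $U$ is derivable.

The sets $U'$ and $U''$ may overlap, and they need not be contained in $U$.

**Proposition 1** *When the algorithm ends, $X^*\langle U\rangle$ is stored under a key with first component $U$ for every derivable region $U$.*

*Proof* Let $Y=Y\langle U\rangle$ have the same vectors $b$ and $z$ as $X^*\langle U\rangle$, and put $X'=(X^*\setminus X^*\langle U\rangle)\cup Y$. The two parts of $X'$ involve disjoint sets of arcs. Hence $X'$ is a flow with $z(X')=z(X^*)$, and

$$(f,e)(X')-(f,e)(X^*)=(f,e)(Y)-(f,e)(X^*\langle U\rangle).$$

The criteria $F^2,\dots,F^r$ agree on $X'$ and $X^*$. By the choice of $X^*$, the displayed difference cannot be lexicographically negative. Together with (5), this shows that if $\nu(U)\le\gamma$ and $X^*\langle U\rangle$ is offered to $U$, then it is stored and never displaced.

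Step 1 makes this offer for every singleton. Suppose that $X^*\langle U'\rangle$ and $X^*\langle U''\rangle$ are stored and that $U\cap V^*\subseteq U'\cup U''$. The next round then offers

$$(X^*\langle U'\rangle\cup X^*\langle U''\rangle)\langle U\rangle=X^*\langle U\rangle$$

to $U$. The class of derivable regions is generated within $|\mathcal U|$ rounds of applying the rule, which proves the claim. □

It remains to prove that $N$ is derivable. For $x\in P_i$, let $\pi_{ij}(x)$ be the $w^j$-weight of the part of $P_i$ from $s_i$ to $x$. These values are integers and increase strictly along $P_i$. The next proposition is the only further use that we make of optimality.

**Proposition 2** *For every scale $W$ and every node $v$, there is an index $j\in[r]$ such that, for all $i\in[h]$ and $x,y\in P_i$,*

$$d_W(x,v)\le3\delta\ \text{ and }\ d_W(v,y)\le3\delta\quad\Longrightarrow\quad \pi_{ij}(y)-\pi_{ij}(x)\le W_j/4. \tag{6}$$

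*Proof* Suppose that for every $j$, implication (6) fails on some path $P_{i(j)}$. We reroute these paths, of which there are at most $r$, simultaneously.

On each such path $P_i$, let $x_i$ be the first node with $d_W(x_i,v)\le3\delta$, and let $y_i$ be the last node with $d_W(v,y_i)\le3\delta$. Then $x_i$ precedes $y_i$, and the subpath between them contains every pair of nodes that violates (6) on $P_i$. Delete the pairs $(a,i)$ of these subpaths from $X^*$. By (1), each $F^j$ decreases by more than $W_j/4$.

For each affected $i$, now add the pairs $(a,i)$ of a shortest $x_i$-$y_i$ path with respect to $\ell_W$. That path has length at most $6\delta$. By (1) and (2), the additions raise $F^j$ by at most $6r\kappa\delta W_j=W_j/4$ in total.

The resulting selection contains a routing, and this routing is strictly better than $X^*$ in every criterion. This contradicts (4). □

For a given scale, we fix one such index for every node and call it the *type* of the node.

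### 3.3 Covering by lenses

We next cover portions of the paths by a bounded number of lenses. Each lens confines the paths more tightly in one criterion. For an interval $J=[\alpha,\alpha+\lambda]$, write $\widehat J=[\alpha-\lambda,\alpha+2\lambda]$.

A *window* consists of a scale $W$, a set $I\subseteq[h]$, and closed intervals $J_{ij}$ of length $W_j$ for $i\in I$ and $j\in[r]$. It determines the possibly empty subpaths

$$H_i=\{x\in P_i:\pi_{ij}(x)\in\widehat J_{ij}\ \ \forall j\in[r]\},\qquad i\in I. \tag{7}$$

Since $w^j(H_i)\le3W_j$ for all $j$, we have $\ell_W(H_i)\le3r$.

**Proposition 3** *For every window, the nodes of the paths $H_i$, $i\in I$, can be covered by at most $M$ lenses. Each of these lenses $L$ has the following properties.*

*(i) It has at most $2\mu$ runs in total on the paths $H_i$, $i\in I$.*

*(ii) There is an index $j\in[r]$ such that, for every $i\in I$, the set $\pi_{ij}(L\cap P_i)$ either misses $J_{ij}$ or lies in an interval of length $W_j/2$.*

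*Proof* Classify the nodes of each $H_i$ by the integer part of $1/\delta$ times their $\ell_W$-distance along $H_i$ from its first node. This divides the paths into at most $h(3r/\delta+1)\le\mu$ *blocks*, each a subpath of length less than $\delta$.

Fix a block and a type $j$. Let $v_1,\dots,v_p$ be the nodes of type $j$ in the block, in path order. For $i\in I$ define

$$\psi_i(k)=\min\{\pi_{ij}(x):x\in P_i,\ d_W(x,v_{k'})\le2\delta\text{ for some }k'\le k\},$$

where the minimum of the empty set is $+\infty$. The function $\psi_i$ is nonincreasing. We claim that for $k\le l$,

$$x\in P_i\cap L_W(v_k,v_l,2\delta)\quad\Longrightarrow\quad \psi_i(l)\le\pi_{ij}(x)\le\psi_i(k)+W_j/4. \tag{8}$$

The lower bound holds because $d_W(x,v_l)\le2\delta$. For the upper bound we may assume that $\psi_i(k)$ is finite, attained by a node $x'$ and an index $k'\le k$. Then $d_W(x',v_{k'})\le2\delta$. Following the block from $v_{k'}$ to $v_k$ shows that $d_W(v_{k'},x)\le3\delta$. Since $v_{k'}$ has type $j$, (6) gives $\pi_{ij}(x)\le\pi_{ij}(x')+W_j/4$. This proves (8).

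For each $i\in I$, write $J_{ij}=[\alpha,\alpha+W_j]$ and divide the possible values of $\psi_i$ into seven parts:

- the lower part $(-\infty,\alpha-W_j/4)$;
- five intervals of length $W_j/4$ that partition $[\alpha-W_j/4,\alpha+W_j]$;
- the upper part $(\alpha+W_j,+\infty]$.

Each $\psi_i$ changes part at most six times. We can therefore split $v_1,\dots,v_p$ into at most $6h+1\le7h$ consecutive groups, on each of which no $\psi_i$ changes part. Over all blocks and types, there are at most $7hr\mu=M$ groups.

Consider a group with first node $u$ and last node $v$, and let $\rho\in[\delta,2\delta]$. The lens $L=L_W(u,v,\rho)$ contains the group, because the block has length less than $\delta$. If $\psi_i$ lies in the lower or upper part on this group, then (8) shows that $\pi_{ij}(L\cap P_i)$ misses $J_{ij}$. Otherwise, (8) places this set in an interval of length $W_j/2$. Thus (ii) holds for every such $\rho$.

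To obtain (i), call an arc $a=(x,y)$ an *exit* if $d_W(u,x)\le\rho<d_W(u,y)$, and an *entry* if $d_W(y,v)\le\rho<d_W(x,v)$. By the triangle inequality, each condition holds for a set of radii of measure at most $\ell_W(a)$. Averaging over $[\delta,2\delta]$ gives a radius for which the paths $H_i$ have at most

$$2\cdot 3rh/\delta=144hr^2\kappa$$

exits and entries in total. On one path, the number of runs of $\{x:d_W(u,x)\le\rho\}$ is at most one more than the number of exits. Likewise, the number of runs of $\{x:d_W(x,v)\le\rho\}$ is at most one more than the number of entries. The intersection $L$ of these two sets therefore has at most $2h+144hr^2\kappa\le2\mu$ runs. □

### 3.4 Scale reduction

If we applied Proposition 3 repeatedly and intersected all the resulting lenses, their number would grow with the depth of the recursion. We instead keep only the latest lens for each criterion, together with a few older lenses that exclude some paths altogether.

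A *frame* consists of a window, lenses $L_1,\dots,L_r$, and a collection $\mathcal K$ of at most $2(h-|I|)$ further lenses, subject to three conditions.

- (F1) $\pi_{ij}(L_j\cap P_i)\subseteq J_{ij}$ for all $i\in I$ and $j\in[r]$.
- (F2) For $i\notin I$, no node of $P_i$ lies in all members of $\mathcal K$.
- (F3) Each of $L_1,\dots,L_r$, and each member of $\mathcal K$, has at most $2\mu$ runs in total on the paths $H_i$, $i\in I$.

The *cell of the frame* is the intersection $U$ of all these lenses. By (F1) and (F2), we have $U\cap P_i\subseteq H_i$ for $i\in I$, and $U\cap P_i=\emptyset$ for $i\notin I$. Condition (F3) and subadditivity then give

$$\nu(U)\le2\mu(r+2h)=\beta. \tag{9}$$

**Proposition 4** *The cell of every frame is derivable.*

*Proof* Let $U$ be the cell of a frame. It suffices to cover $U\cap V^*$ by at most $M$ derivable cells, each with at most $\beta$ runs on $P_1,\dots,P_h$. Indeed, the successive unions of these cells are regions with at most $M\beta=\gamma$ runs, so they are derivable one after another. A final application of the rule, using (9), derives $U$. If $U\cap V^*$ is empty, any singleton serves as the cover.

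We use induction on $\prod_jW_j$. Suppose first that $W_j=\tfrac12$ for some $j$. Each $J_{ij}$ then contains at most one integer, so $U\cap V^*$ has at most $h$ nodes. Their singletons form the required cover.

Now suppose that $W_j\ge1$ for all $j$, and apply Proposition 3 to the window. The resulting lenses cover $U\cap V^*$. For each of them, say $L$, we construct a frame with a smaller scale whose cell contains $U\cap L$. By induction and (9), the cells of these frames form the required cover.

Let $j$ be the index associated with $L$ in Proposition 3(ii), and set

$$I'=\{i\in I:\pi_{ij}(L\cap P_i)\cap J_{ij}\neq\emptyset\}.$$

For $i\in I'$, choose a closed interval $J'_{ij}$ of length $W_j/2$ that contains $\pi_{ij}(L\cap P_i)$. Replace $I$ by $I'$, $W_j$ by $W_j/2$, $J_{ij}$ by $J'_{ij}$, and $L_j$ by $L$. If $I'\ne I$, also add both $L$ and the old $L_j$ to $\mathcal K$. The other data are unchanged, and the bound on $|\mathcal K|$ is preserved.

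Condition (F1) holds by construction. For $i\in I\setminus I'$, the old $L_j$ meets $P_i$ only at positions in $J_{ij}$, while $L$ meets it only at positions outside $J_{ij}$. Their intersection misses $P_i$, so (F2) holds.

For (F3), let $i\in I'$. The interval $J'_{ij}$ meets $J_{ij}$, so it extends at most $W_j/2$ beyond either end of $J_{ij}$. Its enlargement adds another $W_j/2$ on each side, and hence

$$\widehat{J'_{ij}}\subseteq\widehat J_{ij}. \tag{10}$$

Each new path in (7) is thus a subpath of the old $H_i$. Passing to a subpath cannot increase the number of runs. Condition (F3) therefore persists for the old lenses, and it holds for $L$ by Proposition 3(i).

Every lens of the new frame is either $L$ or a lens of the old frame. The new cell therefore contains $U\cap L$. □

*Proof of Theorem 2* Take $W=\overline W$, $I=[h]$, $J_{ij}=[0,\overline W_j]$, $L_1=\dots=L_r=N$, and $\mathcal K=\emptyset$. This is a frame with cell $N$, so $N$ is derivable by Proposition 4. By Proposition 1, $X^*$ is stored under $(N,b_0,z(X^*))$, and Step 3 outputs it. The algorithm does not depend on $X^\circ$, so the same list serves every routing. □

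*Remark 2* The new cell in Proposition 4 can extend outside the old one, because a lens has been discarded. Proposition 1 makes this harmless. The table entries being combined are all pieces of the single routing $X^*$, so they agree wherever they overlap.

## 4 Approximation schemes

### 4.1 Reliability

Reliability does not satisfy the lower bound in (1), since lengthening one path matters very little when the others almost surely survive. We repair this by adding a small charge for the failure weight of every path. We then show that the charge changes the attainable reliability by only a small factor.

*Proof of Theorem 1* Put

$$\theta=\frac{\varepsilon}{4m},\qquad \omega=\Big\lceil\frac{4h}{\varepsilon}\ln\frac{4h}{\varepsilon}\Big\rceil .$$

By approximating logarithms, compute positive integers $q_a$ with

$$-\ln p_a\le\theta q_a\le-\ln p_a+2\theta .$$

These integers are polynomially bounded, since $-\ln p_a$ is at most the encoding length of $p_a$. Let $\widetilde R$ denote reliability under the probabilities $\tilde p_a=e^{-\theta q_a}$. These probabilities arise from the original ones by giving each arc an additional, independent chance to fail. No additional failure occurs with probability at least $e^{-2\theta m}$. Consequently, every family satisfies

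$$e^{-\varepsilon/2}R(\mathcal P)\le\widetilde R(\mathcal P)\le R(\mathcal P). \tag{11}$$

*The criteria.* Fix $k\in[h]$, and take $k$ copies of the terminal pair $(s,t)$. For a selection $X\subseteq A\times[k]$, let $\widetilde R(X)$ be the probability that all arcs of some $X_i$ are operational. Extend $C$ and $S$ to selections by putting $n_a=|X(a)|$. Define

$$F^1(X)=(hm+1)\,C(X)+|X|, \tag{12a}$$

$$F^2(X)=\sum_{i=1}^kq(X_i)-\frac{\omega}{\theta}\ln\widetilde R(X), \tag{12b}$$

$$F^3(X)=\omega\,S(X)+|X|. \tag{12c}$$

The first criterion is 1-regular for the weights $(hm+1)c_a+1$. The third is $(\omega+1)$-regular for unit weights.

For the second, let $X'=X\cup\{(a,i)\}$. Survival of $X'$ implies survival of $X$. Conversely, $X'$ survives whenever $X$ survives and $a$ is operational. Conditioning on $a$ being operational cannot make survival of $X$ less likely. Thus

$$\tilde p_a\widetilde R(X)\le\widetilde R(X')\le\widetilde R(X),$$

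and $F^2$ is $(\omega+1)$-regular for $q$.

For nonempty $T\subseteq[k]$, the function $z_T(X)=q(\bigcup_{i\in T}X_i)$ is separable and polynomially bounded. Inclusion-exclusion gives

$$\widetilde R(X)=\sum_{\emptyset\ne T\subseteq[k]}(-1)^{|T|+1}e^{-\theta z_T(X)} .$$

Let $z$ consist of the functions $z_T$ and $F^3$. Then $F^2$ and $F^3$ depend only on $z$, and Theorem 2 applies with $r=3$, $\kappa=\omega+1$ and $g=2^k$. Let $\mathcal L$ be the union of the resulting lists for $k=1,\dots,h$. It is computed in polynomial time, with degree $O(2^h+h^4\omega^2)$.

*The guarantee.* Let $\mathcal P^\circ$ be any nonempty family of at most $h$ paths, and put $R^\circ=\widetilde R(\mathcal P^\circ)$. Discard each member whose own rounded reliability is less than $\varepsilon R^\circ/(4h)$. By the union bound, the remaining family $\mathcal P'$ satisfies

$$\widetilde R(\mathcal P')\ge(1-\varepsilon/4)R^\circ. \tag{13}$$

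In particular it has $k\ge1$ members. Each member $P'$ satisfies

$$\theta q(P')\le\ln(1/R^\circ)+\ln(4h/\varepsilon). \tag{14}$$

Choose a family $\mathcal P\in\mathcal L$ of $k$ paths that is at least as good as $\mathcal P'$ in all three criteria. Costs are integers and selections have at most $hm$ elements, so (12a) gives

$$C(\mathcal P)\le C(\mathcal P')\le C(\mathcal P^\circ). \tag{15}$$

From (12c) we obtain

$$S(\mathcal P)\le S(\mathcal P')+\|\mathcal P'\|/\omega\le S(\mathcal P^\circ)+\varepsilon\|\mathcal P^\circ\|. \tag{16}$$

Suppose that $\widetilde R(\mathcal P)<R^\circ$. Every member $P$ of $\mathcal P$ then has rounded reliability below $R^\circ$, so $\theta q(P)>\ln(1/R^\circ)$. Combining this with (12b) and (14) yields

$$\omega\ln\frac{\widetilde R(\mathcal P')}{\widetilde R(\mathcal P)}\le\theta\Big(\sum_{P'\in\mathcal P'}q(P')-\sum_{P\in\mathcal P}q(P)\Big)\le h\ln\frac{4h}{\varepsilon}.$$

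The terms $\ln(1/R^\circ)$ cancel because both families have $k$ members. It follows that $\widetilde R(\mathcal P)\ge e^{-\varepsilon/4}\widetilde R(\mathcal P')$. This inequality also holds when $\widetilde R(\mathcal P)\ge R^\circ$. By (11) and (13),

$$R(\mathcal P)\ge e^{-3\varepsilon/4}(1-\varepsilon/4)R(\mathcal P^\circ)\ge(1-\varepsilon)R(\mathcal P^\circ). \tag{17}$$

*Choosing the output.* The true reliability of each listed family can be evaluated exactly by inclusion-exclusion. For (c), return a member of $\mathcal L$ that minimizes $S$ subject to $C\le B$ and $R\ge(1-\varepsilon)\tau$. Inequalities (15)–(17) give the result.

For (a) and (b), complete every listed family to $h$ paths by adding copies of a cheapest $s$-$t$ path. This cannot lower its reliability. If $\mathcal P^\circ$ has $h$ members, then the paths added to $\mathcal P$ cost no more than those discarded from $\mathcal P^\circ$. The completed family therefore costs at most $C(\mathcal P^\circ)$ and satisfies (17). For (a), return the cheapest completed family with reliability at least $(1-\varepsilon)\tau$. For (b), return the most reliable completed family within the budget. □

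*Remark 3* Suppose instead that an arc is paid for only once, so that the cost is $C_\cup(X)=\sum_{a:X(a)\ne\emptyset}c_a$. Replace $C$ in (12a) by $\omega C_\cup+C$. The criterion is then $(\omega+1)$-regular for the same weights. Since $C\le hC_\cup$ and $\omega\ge h/\varepsilon$, the proof gives (16) and (17) together with $C_\cup(\mathcal P)\le(1+\varepsilon)C_\cup(\mathcal P^\circ)$. For this cost model we do not obtain an exact bound on cost.

### 4.2 Budget constraints

In Sect. 4.1, the regularity constant depends on $\varepsilon$. When the criteria are regular to begin with, Theorem 2 gives a fully polynomial scheme. One example is the minimization of total congestion delay under limits on tolls and fuel.

**Corollary 1** *Fix $h$, $r$ and $\kappa$. Let $F^1,\dots,F^r$ be separable and $\kappa$-regular for given nonnegative integer weights $w^1,\dots,w^r$. Let $B_2,\dots,B_r$ be positive integers, and suppose that some routing satisfies $F^j\le B_j$ for all $j\ge2$. In time polynomial in the input length and $1/\varepsilon$, one can find a routing with $F^j\le(1+\varepsilon)B_j$ for all $j\ge2$, whose value $F^1$ is at most the minimum under the original budgets.*

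*Proof* Delete each arc with $w^j_a>B_j$ for some $j\ge2$, since no routing within the budgets uses it. For $j\ge2$, put $\theta_j=\varepsilon B_j/(hm)$ and

$$z_j(X)=|X|+\sum_a\big\lfloor F^j_a(X(a))/\theta_j\big\rfloor .$$

Adding a pair $(a,i)$ increases $z_j$ by at least $\lfloor w^j_a/\theta_j\rfloor+1$ and at most $\kappa w^j_a/\theta_j+2$. Hence $z_j$ is $(\kappa+2)$-regular for the positive weights $\lfloor w^j_a/\theta_j\rfloor+1$. Since $F_a^j\le h\kappa B_j$, the values of $z_j$ are at most $hm+h^2m^2\kappa/\varepsilon$. Moreover,

$$F^j(X)\le\theta_jz_j(X)\le F^j(X)+\varepsilon B_j .$$

The function $f(X)=(hm+1)F^1(X)+|X|$ is $\kappa$-regular for the weights $(hm+1)w^1_a+1$. Apply Theorem 2 to $f,z_2,\dots,z_r$. A listed routing that is at least as good as an optimal one in these criteria has the stated properties. We may therefore return a listed routing that minimizes $F^1$ under the relaxed budgets. □

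Taking $\varepsilon<1/\max_jB_j$ solves the budgeted problem exactly in pseudopolynomial time.

## 5 Complexity results

We use the theorem of Fortune, Hopcroft and Wyllie [9] in the following form: it is NP-complete to decide whether a directed graph has arc-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. NP-hardness of the two-path reliability problems is due to [3]. The reductions below supply the gaps needed for comparison with Theorem 1.

**Proposition 5** *Let $h=2$, and let all costs be zero.*

*(i) Feasibility of RhP-S is NP-hard. Unless P = NP, the tasks in Theorem 1 cannot be performed in time polynomial in both the input length and $1/\varepsilon$.*

*(ii) Unless P = NP, Theorem 1(c) fails for $\varepsilon=0.1$ if the term $\varepsilon\|\mathcal P^\circ\|$ is omitted.*

*Proof* Given an instance of the disjoint paths problem, add nodes $s,t$ and arcs $(s,s_1)$, $(s,s_2)$, $(t_1,t)$ and $(t_2,t)$. Let $m$ be the resulting number of arcs. Two arc-disjoint $s$-$t$ paths use all four new arcs. Call the pair *straight* if it joins $s_1$ to $t_1$ and $s_2$ to $t_2$, and *crossed* otherwise. A straight pair exists exactly when the given instance has a solution.

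For (i), put $\eta=1/(8m)$. Let $(s,s_2)$ and $(t_2,t)$ fail with probability $\eta$, and let all other arcs fail with probability $\eta^2$. Both paths of a straight pair fail with probability at most

$$m\eta^2(2\eta+m\eta^2)\le3m\eta^3<\eta^2/2 .$$

A crossed pair fails with probability at least $\eta^2$, because each of its paths contains an arc of failure probability $\eta$. A single path, or a pair with a common arc, also fails with probability at least $\eta^2$. Thus $\tau=1-\eta^2/2$ is attainable exactly when a straight pair exists. With $\varepsilon=\eta^2/4$ we have $(1-\varepsilon)\tau>1-\eta^2$, so any solution meeting the relaxed threshold is a straight pair. Since $1/\varepsilon=256m^2$, both assertions follow.

For (ii), give $(s,s_1)$ and $(t_1,t)$ reliability 0.8, give $(s,s_2)$ and $(t_2,t)$ reliability 0.5, and give all other arcs reliability 1. A straight pair has reliability 0.73. A crossed pair, or a single path, has reliability at most $0.64<0.9\cdot0.73$. With $\tau=0.73$, the strengthened form of Theorem 1(c) would therefore find a straight pair whenever one exists. □

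## 6 Conclusions

For a fixed number of paths, each paying for its own use of the arcs, the reliable routing problem with sharing has a polynomial-time approximation scheme on every directed graph. The budget is met exactly, and no fully polynomial scheme exists unless P = NP. A limit on sharing can be imposed as well, at the price of an excess that is an arbitrarily small fixed fraction of the size of the comparison solution. These results follow from an exact algorithm for Pareto-optimal routing under regular criteria. The exponents are large, and we have made no computational study.

Three questions remain open. The first is whether the budget can be met exactly when a shared arc is paid for only once. The second is whether the degree of the running time can be made independent of $\varepsilon$, which Proposition 5 does not exclude. The third is what approximation is possible in polynomial time when $h$ is part of the input.
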